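\documentclass{siamart220329}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\ep{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title{Palindromic linearizations of para-Hermitian rational matrices: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Dopico, Noferini, Quintana and Van Dooren proved that a square complex rational matrix $R(z)$ is para-Hermitian if and only if $(1+z)R(z)$ has a strongly minimal $*$-palindromic linearization. Their proof uses a M\"obius transformation to reduce the claim to an earlier linearization theorem for Hermitian rational matrices. We give a short proof that needs only elementary linear algebra and one polynomial division. We factor a divided difference of $(1+z)R(z)$ through a constant matrix $M$ of the smallest possible size and show that $zM+M^*$ is the required pencil. The same proof covers para-skew-Hermitian matrices and every factor $\alpha+\overline{\alpha}z$ with $\alpha\neq0$, with no assumption on the rank or the poles of $R(z)$. It also shows that the linearization can be taken to be a principal submatrix of an explicit B\'ezout pencil.
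\end{abstract}

\section{Introduction}

Rational matrices that take Hermitian values on the unit circle arise as spectral densities and in discrete-time filtering and control; see \cite{DNQV} and the references therein. Their poles and zeros are symmetric with respect to the circle, and one would like to compute them from a matrix pencil with the same symmetry. Throughout, $F^*(z):=[F(\overline z)]^*$, so that the star conjugates and transposes the coefficients of $F(z)$ and leaves the variable alone.

\begin{definition}\label{def:para}
A rational matrix $R(z)\in\C(z)^{m\times m}$ is para-Hermitian (resp., para-skew-Hermitian) if $R^*(1/z)=\ep R(z)$ with $\ep=1$ (resp., $\ep=-1$).
\end{definition}

Dopico, Noferini, Quintana and Van Dooren showed that $R(z)$ is para-Hermitian exactly when $(1+z)R(z)$ has a strongly minimal $*$-palindromic linearization \cite[Theorem 4.3]{DNQV}. They also treated the para-skew-Hermitian case and the more general factor $\alpha+\overline\alpha z$, $\alpha\ne0$ \cite[Theorem 4.9]{DNQV}. The purpose of this paper is to give a simpler proof of these statements.

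The proof in \cite{DNQV} maps the circle to a line, applies the structured linearization theorem of \cite{DQV22}, and maps back. Most of the work is thus in \cite{DQV22}, where the polynomial part and the strictly proper part are linearized separately, by structured compressions of block Hankel matrices, and then combined. A second construction \cite[Section 5]{DNQV} starts from a minimal realization of the stable part of $R(z)$, and returns to the first method for the poles on the circle. One could also choose the M\"obius map so that it sends a point that is not a pole to infinity. This simplifies the polynomial part, but one still needs the theory of self-conjugate minimal state-space realizations (see \cite{Fuhrmann} and \cite[Section 6]{DMQ} for the symmetric case).

The proof below uses no change of variable, no additive decomposition and no result from realization theory. It has no case distinction for the poles, and a single argument gives minimality at all points, infinity included.

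Its ingredients have a long history. Divided differences underlie both the generalized B\'ezoutian of Anderson and Jury \cite{AJ}, whose role in symmetric realizations is surveyed in \cite{HF}, and the Loewner realizations of Mayo and Antoulas \cite{MA}, where redundant data are removed by a rank reduction. The closest earlier technique is that of Nakatsukasa, Noferini and Townsend \cite{NNT}, who describe the ansatz pencils of \cite{MMMM} for regular matrix polynomials, including palindromic ones, as B\'ezout pencils. After clearing denominators, our identity \eqref{eq:key} is a variant of their bivariate ansatz identity \cite[(3.3)]{NNT}. Reading a transfer function off an equation such as \eqref{eq:ansatz} is the idea of \cite[Lemma 3.1]{DQV22}. What we add is the observation that, for a solution of \eqref{eq:key} of the smallest size, this identity alone forces strong minimality and the regularity of the state block. None of the cited results is used in the proofs.

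Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} contains the whole proof. In Section~\ref{sec:explicit}, which is not needed for the theorem, we turn the proof into an explicit construction. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{linear system matrix} \cite{Rosen} is a pencil
\begin{equation}\label{eq:system}
L(z)=zL_1+L_0=\begin{bmatrix}-A(z)&B(z)\\ C(z)&D(z)\end{bmatrix}\in\C[z]^{(n+m)\times(n+m)}
\end{equation}
whose $n\times n$ state block $A(z)$ is regular, i.e., $\det A(z)\not\equiv0$. Its \emph{transfer function} is $H(z)=D(z)+C(z)A(z)^{-1}B(z)$. We allow $n=0$, in which case $H(z)=D(z)$.

The system matrix is \emph{strongly minimal}, and is then called a \emph{strongly minimal linearization} of $H(z)$, if its first block row and its first block column have rank $n$ at every $\la\in\C$ and at infinity \cite{DNQV,DQV22}. Here the value of $L(z)$ at infinity is $L_1$. In other words, for every $(a,b)\neq(0,0)$, the first $n$ rows of $aL_1+bL_0$ are linearly independent, and so are its first $n$ columns.

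A pencil is \emph{$*$-palindromic} ($\ep=1$) or \emph{$*$-anti-palindromic} ($\ep=-1$) if $zL^*(1/z)=\ep L(z)$, that is, if $L(z)=zM+\ep M^*$ for a constant matrix $M$. We keep the sign $\ep$ in all formulas and so treat both structures at once.

Finally, let $\alpha\ne0$ and $H(z):=(\alpha+\overline\alpha z)R(z)$. Since $zH^*(1/z)=(\alpha+\overline\alpha z)R^*(1/z)$, the condition in Definition~\ref{def:para} is equivalent to
\begin{equation}\label{eq:sym}
zH^*(1/z)=\ep H(z).
\end{equation}

\section{Para-Hermitian rational matrices and B\'ezoutians}\label{sec:main}

We first rewrite the symmetry \eqref{eq:sym} as an identity in two independent variables $w$ and $z$.

\begin{lemma}\label{lem:key}
Let $H(z)\in\C(z)^{m\times m}$ satisfy \eqref{eq:sym}. Then there exist $n\ge0$, a constant matrix $M\in\C^{(n+m)\times(n+m)}$ and a rational matrix $Y(z)\in\C(z)^{n\times m}$ such that
\begin{equation}\label{eq:key}
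X^*(w)\,(zM+\ep M^*)\,X(z)=H(z),\qquad\text{where}\quad X(z)=\begin{bmatrix}Y(z)\\ I_m\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Write $H(z)=N(z)/q(z)$, with $N(z)$ a polynomial matrix and $q(z)$ a nonzero scalar polynomial, and set
\begin{equation}\label{eq:bez}
P(w,z):=\frac{\ep N^*(w)q(z)-w\,q^*(w)N(z)}{1-wz}.
\end{equation}
By \eqref{eq:sym}, the numerator vanishes for $w=1/z$, so it is divisible by the irreducible polynomial $1-wz$. Hence $P(w,z)=\sum_{i,j=0}^dP_{ij}w^iz^j$ for some $d$ and some $P_{ij}\in\C^{m\times m}$. Let $Y(z)$ be the block column with blocks $z^jI_m/q(z)$, $j=0,\dots,d$, and let $M$ be the block matrix $[P_{ij}]$ bordered by $m$ zero rows and columns. Then $X^*(w)MX(z)=P(w,z)/(q^*(w)q(z))$, which is the first of the identities
\begin{equation}\label{eq:kernels}
\begin{aligned}
X^*(w)MX(z)&=\frac{\ep H^*(w)-wH(z)}{1-wz},\\
X^*(w)M^*X(z)&=\frac{\ep H(z)-zH^*(w)}{1-wz}.
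\end{aligned}
\end{equation}
The second follows from the first by conjugating and transposing the coefficients and exchanging $w$ and $z$. Adding $z$ times the first to $\ep$ times the second gives \eqref{eq:key}.
\end{proof}

We can now prove the theorem of \cite{DNQV}; the case $\alpha=1$ is their main result. The idea is that a smallest solution of \eqref{eq:key} has no constant linear dependencies, whereas a failure of minimality at any point would produce one.

\begin{theorem}[{\cite[Theorems 4.3 and 4.9]{DNQV}}]\label{th:main}
Let $R(z)\in\C(z)^{m\times m}$ and $0\ne\alpha\in\C$. Then $R(z)$ is para-Hermitian (resp., para-skew-Hermitian) if and only if $(\alpha+\overline\alpha z)R(z)$ has a strongly minimal $*$-palindromic (resp., $*$-anti-palindromic) linearization.
\end{theorem}

\begin{proof}
Set $H(z):=(\alpha+\overline\alpha z)R(z)$. For the necessity, assume \eqref{eq:sym}. Among the pairs $(M,X)$ that satisfy \eqref{eq:key}, choose one with $n$ as small as possible. Set $L(z):=zM+\ep M^*$ and partition it as in \eqref{eq:system}. By a \emph{state vector} we mean a vector in $\C^{n+m}$ whose last $m$ entries are zero. We show in four steps that $L(z)$ is a strongly minimal linearization of $H(z)$.

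\begin{enumerate}
\item \emph{The pair $(M,X)$ has the following two properties:}
\begin{itemize}
\item[(i)] \emph{the rows of $X(z)$ are linearly independent over $\C$;}
\item[(ii)] \emph{the only state vector $v$ with $Mv=M^*v=0$ is $v=0$.}
\end{itemize}
A nontrivial relation among the rows of $X(z)$ must involve a row of $Y(z)$. Deleting that row gives a matrix $\widetilde X(z)$ with $X(z)=T\widetilde X(z)$ for a constant $T$. Then $(T^*MT,\widetilde X)$ is a smaller solution of \eqref{eq:key}. This proves (i) for every solution of the smallest size.

If (ii) fails, scale $v$ so that $v_k=1$ for some $k\le n$. Since $L(z)v=0$ and $v^*L(z)=0$, we may replace $X(z)$ in \eqref{eq:key} by $X(z)-v\,e_k^TX(z)$, where $e_k$ is the $k$th canonical vector. The new matrix still ends in $I_m$, but its $k$th row is zero, contrary to (i).

\item \emph{We have}
\begin{equation}\label{eq:ansatz}
L(z)X(z)=\begin{bmatrix}0\\ H(z)\end{bmatrix}.
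\end{equation}
Indeed, both sides become $H(z)$ when multiplied on the left by $X^*(w)$. They do not depend on $w$, and the columns of $X^*(w)$ are linearly independent over $\C$ by (i). So the two sides agree at every $z$ that is not a pole.

\item \emph{For every $(a,b)\neq(0,0)$, the first $n$ rows of $aM+bM^*$ are linearly independent, and so are its first $n$ columns.}

Suppose that $v^*(aM+bM^*)=0$ for a state vector $v\ne0$. The rows $v^*M$ and $v^*M^*$ are then linearly dependent, and by (ii) they are not both zero. Hence $v^*L(z)=\ell(z)c^T$ for a scalar polynomial $\ell(z)\not\equiv0$ and a constant vector $c\neq0$. Multiplying \eqref{eq:ansatz} by $v^*$ gives $\ell(z)\,c^TX(z)=0$, contrary to (i). The claim for the columns follows because $(aM+bM^*)^*=\overline bM+\overline aM^*$.

\item \emph{$A(z)$ is regular and the transfer function of $L(z)$ is $H(z)$.}

The block rows of \eqref{eq:ansatz} read $B=AY$ and $D+CY=H$. If $\la\in\C$ is not a pole of $Y(z)$, then
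\[
\begin{bmatrix}-A(\la)&B(\la)\end{bmatrix}=A(\la)\begin{bmatrix}-I_n&Y(\la)\end{bmatrix}
\]
has rank $n$ by Step 3, so $A(\la)$ is invertible. Therefore $Y=A^{-1}B$ and $H=D+CA^{-1}B$.
\end{enumerate}
By Step 4, $L(z)$ is a linear system matrix of $H(z)$, and by Step 3 it is strongly minimal.

For the sufficiency, let $L(z)$ in \eqref{eq:system} have transfer function $H(z)$ and satisfy $zL^*(1/z)=\ep L(z)$. Reading this equality block by block, we get
\begin{align*}
zH^*(1/z)&=zD^*(1/z)+zB^*(1/z)\,\big[zA^*(1/z)\big]^{-1}\,zC^*(1/z)\\
&=\ep D(z)+\ep\,C(z)A(z)^{-1}B(z)=\ep H(z),
\end{align*}
which is \eqref{eq:sym}.
\end{proof}

\section{Construction of linearizations from a common denominator}\label{sec:explicit}

Steps 2--4 above use only \eqref{eq:key}, (i) and (ii). We now show that these conditions can be met by a single selection of columns, so that the proof is constructive.

Let $H(z)=N(z)/q(z)$ satisfy \eqref{eq:sym}; no coprimeness is required. Let $d$ be an upper bound for the degree of $q(z)$ and for the degree in each variable of the B\'ezoutian $P(w,z)$ in \eqref{eq:bez}. Choose a basis $p_1,\dots,p_{d+1}$ of the scalar polynomials of degree at most $d$ with $p_{d+1}=q$, and define the block matrix $M=[M_{ij}]$, $M_{ij}\in\C^{m\times m}$, by
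\begin{equation}\label{eq:M}
P(w,z)=\sum_{i,j=1}^{d+1}M_{ij}\,p_i^*(w)\,p_j(z).
\end{equation}

\begin{corollary}\label{cor:explicit}
Let $H(z)=N(z)/q(z)$ satisfy \eqref{eq:sym}, and let $M$ be given by \eqref{eq:M}. Let $J\subseteq\{1,\dots,dm\}$ index a maximal linearly independent subset of the first $dm$ columns of $\left[\begin{smallmatrix}M\\ M^*\end{smallmatrix}\right]$. Then the principal submatrix of $zM+\ep M^*$ formed by the indices in $J$ and the last $m$ indices is a strongly minimal linearization of $H(z)$. It is $*$-palindromic if $\ep=1$ and $*$-anti-palindromic if $\ep=-1$.
\end{corollary}

\begin{proof}
Let $X(z)$ be the block column with blocks $p_j(z)I_m/q(z)$, $j=1,\dots,d+1$. It ends in $I_m$, its rows are linearly independent over $\C$, and $(M,X)$ satisfies \eqref{eq:kernels} and hence \eqref{eq:key}.

Let $E$ consist of the columns of the identity matrix with the retained indices, and set $\widehat M:=E^*ME$. By the choice of $J$, there is a constant matrix $S=\operatorname{diag}(S_1,I_m)$ with $SE=I$, $M=MES$ and $M^*=M^*ES$. Thus $M=S^*E^*M=S^*\widehat MS$, and $(\widehat M,SX)$ satisfies \eqref{eq:key} with $n=|J|$. It satisfies (i) because $S$ has full row rank. If $\widehat Mv=\widehat M^*v=0$ for a state vector $v$, then $MEv=S^*\widehat Mv=0$ and likewise $M^*Ev=0$. The columns indexed by $J$ are independent, so $v=0$ and (ii) holds. Steps 2--4 now apply to $z\widehat M+\ep\widehat M^*$.
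\end{proof}

\begin{remark}\rm
If $R(z)$ has real coefficients and $\alpha$ is real, then $N$, $q$ and the $p_j$ can be taken real, and the pencil in Corollary~\ref{cor:explicit} is real.
\end{remark}

\begin{example}\rm
Let $G\neq0$ be an $m\times m$ Hermitian matrix, possibly singular. The para-Hermitian matrix $R(z)=z(1+z)^{-2}G$ has a double pole on the unit circle, at the zero of the factor $1+z$. For $\alpha=1$ we may take $N(z)=zG$ and $q(z)=1+z$, and \eqref{eq:bez} gives $P(w,z)=wG$. With $d=1$, $p_1=z$ and $p_2=1+z$,
\[
M=\begin{bmatrix}-G&G\\0&0\end{bmatrix},\qquad
zM+M^*=\begin{bmatrix}-(1+z)G&zG\\ G&0\end{bmatrix}.
\]
Here $J$ is any set of indices of a column basis of $G$. By Corollary~\ref{cor:explicit},
\[
\left[\begin{array}{c|c}-(1+z)\,G(J,J)&z\,G(J,:)\\ \hline G(:,J)&0\end{array}\right]
\]
is a strongly minimal $*$-palindromic linearization of $(1+z)R(z)$.
\end{example}

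\section{Conclusions and future work}\label{sec:conclusions}

We have derived the linearization theorem of \cite{DNQV} for para-Hermitian and para-skew-Hermitian rational matrices from the single identity \eqref{eq:key}. The resulting construction takes one polynomial division and one selection of independent columns, and does not require the poles to be computed. All our statements concern exact arithmetic. The conditioning of the construction may depend strongly on the basis $p_1,\dots,p_{d+1}$ and on the set $J$, and we have not studied how to choose them well.

\end{document}
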